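# A Short Proof of the Bias Bound for Mixed Finite Elements in Spatial Regression with PDE Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Azzimonti, Nobile, Sangalli, and Secchi on the bias of the mixed finite element estimator in spatial regression with PDE penalization. As in their work, the penalized elliptic problem is coercive and $H^2$-regular, the meshes are quasi-uniform in dimension $d=2,3$, and the field is in $W^{r+1,p}$, where $p>d$ and $r$ is the degree of the elements. An exact identity reduces the theorem to a pointwise bound for the Ritz projection, which we prove with one weighted test function. The $W^{1,p}$ stability theory behind the original proof is not used. The original assumptions of $W^{2,p}$-regularity, of a small mesh size, and of a smooth PDE misfit vanishing on the Dirichlet boundary are not needed either. The same identity gives the bound for areal data.

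**Key words.** mixed finite element method, nonparametric regression, Ritz projection, discrete Green's function

**AMS subject classifications.** 65N30, 65N15, 62G08

## 1. Introduction

In this work we revisit the error analysis of spatial regression with PDE penalization (SR-PDE). This method reconstructs a field $f_0$ from noisy values at $n$ points. It adds to the mean square residual the term $\lambda\|Lf-u\|_{L^2}^2$, where $Lf=u$ is an approximate physical model of the field.

Azzimonti, Nobile, Sangalli, and Secchi [2] discretize the problem with mixed finite elements of equal degree $r$. Their main result, [2, Theorem 3], concerns coercive and sufficiently regular elliptic problems on quasi-uniform meshes, and fields in $W^{r+1,p}$ with $p>d$. It bounds the squared bias by a discretization term of order $h^{2r}$ plus a term due to the penalty. Later studies address consistency as $n$ grows [1] and related inverse source problems [5]. We are not aware of another proof of this theorem.

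The proof in [2] establishes $L^\infty$ stability of the discrete solution operator, derives a saddle point estimate on a constrained space, and then decouples the constrained approximation problem. The first and last steps quote the quasi-optimality of the finite element method in $W^{1,p}$ for $p>d$. This is a substantial theorem, due to Rannacher and Scott [15] in the plane. It is the subject of [4, Chapter 8], and recent treatments of the Dirichlet Laplacian on convex polytopes [7, 8] remain considerably longer than the present paper.

We simplify both the argument and what it rests on. The saddle point estimate and the decoupling are replaced by one identity, obtained by testing each discrete equation once. A reader who grants the quasi-optimality theorem, as [2] does, then needs only section 4. We do not assume that theorem. The weaker pointwise bound that is actually required is proved directly in section 3, for variable coefficients and mixed boundary conditions. The proof uses no continuous Green's function, no regularity of the adjoint problem, and no dyadic decomposition.

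Our ingredients have well-known origins. The identity is a discrete and sharper form of the usual comparison argument for penalized least squares; see [2, Lemma 1] and [5]. The Ritz projection of $f_0$ already appears in [2] as an intermediate function. Weighted norms and discrete Green's functions go back to Natterer [12], Nitsche [13], and Frehse and Rannacher [9]. Testing with the interpolant of a weighted function is the device of Nitsche and Schatz [14], and a nodal estimate like ours appears in the proof of [8, Lemma 3.5]. The $W^{1,6}$ bound in Lemma 1 is a discrete Sobolev inequality of the kind used in [11]. Lemmas 1 and 2 are discrete versions of bounds of Stampacchia [16], and the passage from a Green's function to its gradient follows the continuous theory [10]. Our contribution is the short route to the theorem that these ideas provide when combined.

The paper is organized as follows. Section 2 defines the estimator and lists the textbook facts that we use. Section 3 proves two pointwise bounds. Section 4 proves the theorem, and section 5 treats areal data. Section 6 comments on the scope of the results.

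## 2. Finite element estimator for pointwise data

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Its boundary is divided into Dirichlet, Neumann, and Robin parts $\Gamma_D,\Gamma_N,\Gamma_R$. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product and $s'$ for the exponent conjugate to $s$. Norms are taken over $\Omega$ unless another set is shown.

The operator $Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf$ has bounded coefficients, and $\boldsymbol\zeta^T\mathbf K\boldsymbol\zeta\ge\alpha_K|\boldsymbol\zeta|^2$ for all $\boldsymbol\zeta\in\mathbb R^d$, with $\alpha_K>0$. Given a bounded Robin coefficient $\chi\ge0$, boundary data $\gamma_D,\gamma_N,\gamma_R$, and the known forcing term $u\in L^2$, set

$$a(f,v)=\int_\Omega(\mathbf K\nabla f\cdot\nabla v+\mathbf b\cdot\nabla f\,v+cfv)+\int_{\Gamma_R}\chi fv,\qquad F(v)=(u,v)+\int_{\Gamma_N}\gamma_Nv+\int_{\Gamma_R}\gamma_Rv .$$

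By the Hölder and trace inequalities, $a$ is bounded on $W^{1,s}\times W^{1,s'}$ for $1<s<\infty$. Let $H^1_{\Gamma_D}$ be the space of $H^1$ functions vanishing on $\Gamma_D$. We make the following two assumptions.

**Assumption 1.** There is $\alpha>0$ such that $a(v,v)\ge\alpha\|v\|_{H^1}^2$ for all $v\in H^1_{\Gamma_D}$.

**Assumption 2.** For every $\varphi\in L^2$, the solution $B\varphi\in H^1_{\Gamma_D}$ of $a(B\varphi,v)=(\varphi,v)$, $v\in H^1_{\Gamma_D}$, satisfies $\|B\varphi\|_{H^2}\le C\|\varphi\|_{L^2}$.

Both are standing hypotheses in [2]; see Assumptions 1–2, inequality (3.1), and the proofs of Lemmas 2 and 3 there.

The true field $f_0\in H^2$ satisfies the boundary conditions and $Lf_0=u+g_0$, where the misfit $g_0\in L^2$ is unknown. In weak form, $f_0=\gamma_D$ on $\Gamma_D$ and

$$a(f_0,v)=F(v)+(g_0,v)\qquad\forall v\in H^1_{\Gamma_D}.\tag{2.1}$$

The data are $z_i=f_0(\mathbf p_i)+\epsilon_i$, $i=1,\dots,n$, with fixed points $\mathbf p_i\in\Omega$ and $\mathbb E[\epsilon_i]=0$. We set

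$$l(f,\psi)=\frac1n\sum_{i=1}^nf(\mathbf p_i)\psi(\mathbf p_i),\qquad \|f\|_n^2=l(f,f).$$

Let $\mathcal T_h$ be a regular, quasi-uniform simplicial mesh of size $h$ that resolves the partition of the boundary. Let $V_h$ be the space of continuous Lagrange elements of degree $r\ge1$, let $\Pi_h$ be the nodal interpolant, and let $V_{h,0}=V_h\cap H^1_{\Gamma_D}$. For $\lambda>0$, the estimator of [2, (5.2)] is defined as follows.

**Problem 1.** Find $\hat f_h\in V_h$, equal to the interpolant of $\gamma_D$ on $\Gamma_D$, and $\hat g_h\in V_{h,0}$ such that

$$\begin{cases}l(\hat f_h,\psi_h)+\lambda a(\psi_h,\hat g_h)=\frac1n\sum_{i=1}^nz_i\psi_h(\mathbf p_i)&\forall\psi_h\in V_{h,0},\\[2pt] a(\hat f_h,v_h)-(\hat g_h,v_h)=F(v_h)&\forall v_h\in V_{h,0}.\end{cases}\tag{2.2}$$

This square linear system has a unique solution on every mesh. Indeed, if all data vanish, the choices $\psi_h=\hat f_h$ and $v_h=\hat g_h$ give $\|\hat f_h\|_n^2+\lambda\|\hat g_h\|_{L^2}^2=0$. Thus $\hat g_h=0$, and $\hat f_h=0$ by Assumption 1.

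In what follows, $C$ may depend on the domain, the form $a$, the degree $r$, the exponents involved, and the regularity and quasi-uniformity constants of the mesh. It never depends on $h$, $n$, $\lambda$, the points $\mathbf p_i$, $f_0$, or $g_0$.

Besides the Sobolev embeddings, we use the standard interpolation and inverse estimates [6, sections 3.1–3.2]:

$$\|v-\Pi_hv\|_{W^{1,s}}\le Ch^r|v|_{W^{r+1,s}}\qquad(2\le s<\infty),\tag{2.3}$$

$$h^{-1}\|v-\Pi_hv\|_{H^1}+\|\Pi_hv\|_{W^{1,6}}\le C\|v\|_{H^2},\qquad\|v_h\|_{W^{1,6}}\le Ch^{-1}\|v_h\|_{H^1}\quad(v_h\in V_h).\tag{2.4}$$

For a polynomial $v$ of degree at most $r$ on $T\in\mathcal T_h$, scaling shows that $\|v\|_{L^\infty(T)}$, $h^{-d/2}\|v\|_{L^2(T)}$, and the largest nodal value of $|v|$ are uniformly equivalent. It also gives

$$h\|v\|_{H^1(T)}+h^{1/2}\|v\|_{L^2(\partial T)}\le C\|v\|_{L^2(T)}.\tag{2.5}$$

Finally, we recall the Riesz–Thorin theorem [3, Theorem 1.1.1]. If a linear operator maps $L^{q_j}$ to $L^{s_j}$ with norm at most $M$ for $j=0,1$, then it maps $L^q$ to $L^s$ with norm at most $2M$ whenever $(1/q,1/s)$ lies on the segment joining the two points $(1/q_j,1/s_j)$.

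## 3. Pointwise stability analysis

Let $B_h\varphi\in V_{h,0}$ be the solution of $a(B_h\varphi,v_h)=(\varphi,v_h)$ for all $v_h\in V_{h,0}$.

**Lemma 1.** *Under Assumptions 1–2, if $d/2<q<2$, then $\|B_h\varphi\|_{L^\infty}\le C\|\varphi\|_{L^q}$ for all $\varphi\in L^q$.*

*Proof.* Take $q_0=6/5$ if $d=3$, and any $q_0\in(1,q)$ if $d=2$. Since $H^1\subset L^{q_0'}$, coercivity gives

$$\|B_h\varphi\|_{H^1}\le C\|\varphi\|_{L^{q_0}}.$$

For $\varphi\in L^2$, put $\psi=B\varphi$ and $v_h=B_h\varphi-\Pi_h\psi\in V_{h,0}$. Then $a(v_h,v_h)=a(\psi-\Pi_h\psi,v_h)$, so $\|v_h\|_{H^1}\le Ch\|\psi\|_{H^2}$. By (2.4) and Assumption 2,

$$\|B_h\varphi\|_{W^{1,6}}\le Ch^{-1}\|v_h\|_{H^1}+\|\Pi_h\psi\|_{W^{1,6}}\le C\|\varphi\|_{L^2}.$$

Apply the Riesz–Thorin theorem to $B_h$ and to each $\partial_jB_h$. It gives $\|B_h\varphi\|_{W^{1,s}}\le C\|\varphi\|_{L^q}$, where $s>2$ if $d=2$, and $1/s=1/q-1/3<1/3$ if $d=3$. In both cases $s>d$, so $W^{1,s}\subset L^\infty$. ∎

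By duality, Lemma 1 controls the discrete Green's function. One weighted test function then controls its gradient, and this yields the bound that we need.

**Lemma 2.** *Under Assumptions 1–2, let $d<p<\infty$ and $\eta\in W^{1,p}$. If $w_h\in V_{h,0}$ satisfies $a(w_h,v_h)=a(\eta,v_h)$ for all $v_h\in V_{h,0}$, then*

$$\|w_h\|_{L^\infty}\le C\|\eta\|_{W^{1,p}}.$$

*Proof.* Fix a node $\boldsymbol\xi$, and define $G\in V_{h,0}$ by $a(v_h,G)=v_h(\boldsymbol\xi)$ for all $v_h\in V_{h,0}$. Then $w_h(\boldsymbol\xi)=a(\eta,G)$. Since nodal values control $\|w_h\|_{L^\infty}$, it suffices to show that $\|G\|_{W^{1,p'}}\le C$ uniformly in $\boldsymbol\xi$.

Because $p>d$, we can choose $\beta\in(0,1)$ with

$$\frac d2-1<\beta<\frac d2-\frac dp.\tag{3.1}$$

Let $\rho$ be the piecewise constant function equal to $\rho_T=\max_{\mathbf x\in T}|\mathbf x-\boldsymbol\xi|$ on $T$. Thus $|\mathbf x-\boldsymbol\xi|\le\rho\le\operatorname{diam}\Omega$. Set

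$$X^2=\sum_T\rho_T^{2\beta}\|G\|_{H^1(T)}^2,\qquad Y=\|\rho^{\beta-1}G\|_{L^2}.$$

We prove the three inequalities $\|G\|_{W^{1,p'}}\le CX$, $X\le CY$, and $Y\le C$.

*First inequality.* Let $1/m=1/2-1/p$. The upper bound in (3.1) says that $\beta m<d$, so $\|\rho^{-\beta}\|_{L^m}\le C$. Hölder's inequality gives $\|G\|_{W^{1,p'}}\le C\|\rho^{-\beta}\|_{L^m}X\le CX$.

*Second inequality.* We test with

$$v_h=\Pi_h\big(|\mathbf x-\boldsymbol\xi|^{2\beta}G\big)\in V_{h,0}.$$

This function vanishes at the node $\boldsymbol\xi$, so $a(v_h,G)=0$. On each element write $v_h=\rho_T^{2\beta}G+\delta_T$, where $\delta_T$ is a polynomial of degree at most $r$. For $0\le t\le1$ we have $0\le1-t^{2\beta}\le 1-t^2\le2(1-t)$. Taking $t=|\mathbf y-\boldsymbol\xi|/\rho_T$ at a node $\mathbf y$ of $T$, we get

$$|\delta_T(\mathbf y)|=\big(\rho_T^{2\beta}-|\mathbf y-\boldsymbol\xi|^{2\beta}\big)|G(\mathbf y)|\le2h\rho_T^{2\beta-1}|G(\mathbf y)|.$$

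Hence $\|\delta_T\|_{L^2(T)}\le Ch\rho_T^{2\beta-1}\|G\|_{L^2(T)}$.

Let $a_T$ collect the integrals in $a$ over $T$ and over $\partial T\cap\Gamma_R$. By (2.5),

$$|a_T(\delta_T,G)|\le Ch^{-1}\|\delta_T\|_{L^2(T)}\|G\|_{H^1(T)}\le C\rho_T^{2\beta-1}\|G\|_{L^2(T)}\|G\|_{H^1(T)}.$$

By ellipticity and $\chi\ge0$,

$$a_T(G,G)\ge\alpha_K\|G\|_{H^1(T)}^2-C\|G\|_{L^2(T)}\|G\|_{H^1(T)}.$$

Summing over the elements, and using $\rho_T\le C$ and the Cauchy–Schwarz inequality, we obtain

$$0=\sum_T\big[\rho_T^{2\beta}a_T(G,G)+a_T(\delta_T,G)\big]\ge\alpha_KX^2-CXY.$$

Therefore $X\le CY$.

*Third inequality.* The lower bound in (3.1) allows us to choose $q$ with

$$\frac12+\frac{1-\beta}d<\frac1q<\frac2d.$$

Since $(\varphi,G)=a(B_h\varphi,G)=(B_h\varphi)(\boldsymbol\xi)$, Lemma 1 gives $\|G\|_{L^{q'}}\le C$. With $1/k=1/q-1/2$ we have $(1-\beta)k<d$. Hence $Y\le\|\rho^{\beta-1}\|_{L^k}\|G\|_{L^{q'}}\le C$. ∎

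## 4. Bias of the finite element estimator

Put $f_h^*=\mathbb E[\hat f_h]$ and $g_h^*=\mathbb E[\hat g_h]$. The solution of (2.2) is an affine function of the observations, so $(f_h^*,g_h^*)$ solves Problem 1 with $z_i=f_0(\mathbf p_i)$. As in [2], the bias is measured by

$$\mathcal E^2=\|f_0-f_h^*\|_n^2+\lambda\left[\|f_0-f_h^*\|_{H^1}^2+\|g_0-g_h^*\|_{L^2}^2\right].$$

We compare $f_h^*$ with the Ritz projection $f_{0h}\in\Pi_hf_0+V_{h,0}$, defined by $a(f_{0h}-f_0,v_h)=0$ for all $v_h\in V_{h,0}$.

**Lemma 3.** *Under Assumption 1,*

$$\mathcal E^2\le(2+2\alpha^{-2})\left\{\|f_0-f_{0h}\|_n^2+\lambda\|f_0-f_{0h}\|_{H^1}^2+\lambda\|g_0\|_{L^2}^2\right\}.\tag{4.1}$$

*Proof.* The difference $e_h=f_h^*-f_{0h}$ belongs to $V_{h,0}$. By (2.1) and (2.2), for all $\psi_h,v_h\in V_{h,0}$,

$$l(f_h^*-f_0,\psi_h)+\lambda a(\psi_h,g_h^*)=0,\qquad a(e_h,v_h)=(g_h^*-g_0,v_h).\tag{4.2}$$

The choices $\psi_h=e_h$ and $v_h=g_h^*$ give $l(f_h^*-f_0,e_h)+\lambda(g_h^*-g_0,g_h^*)=0$. Applying $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ to both products, we obtain the identity

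$$\|f_0-f_h^*\|_n^2+\lambda\|g_0-g_h^*\|_{L^2}^2+\|e_h\|_n^2+\lambda\|g_h^*\|_{L^2}^2=\|f_0-f_{0h}\|_n^2+\lambda\|g_0\|_{L^2}^2.\tag{4.3}$$

This bounds the first and last terms of $\mathcal E^2$. For the remaining term, $v_h=e_h$ in (4.2) gives $\alpha\|e_h\|_{H^1}\le\|g_0-g_h^*\|_{L^2}$. Hence

$$\|f_0-f_h^*\|_{H^1}^2\le2\|f_0-f_{0h}\|_{H^1}^2+2\alpha^{-2}\|g_0-g_h^*\|_{L^2}^2,$$

and (4.1) follows from (4.3). ∎

**Theorem 1.** *Under Assumptions 1–2, let $f_0\in W^{r+1,p}(\Omega)$ for some $p>d$, and let $g_0\in L^2(\Omega)$. On the quasi-uniform meshes of section 2, with elements of degree $r$ and for every $\lambda>0$,*

$$\begin{aligned}&\big\|f_0-\mathbb E[\hat f_h]\big\|_n^2+\lambda\left[\big\|f_0-\mathbb E[\hat f_h]\big\|_{H^1}^2+\big\|g_0-\mathbb E[\hat g_h]\big\|_{L^2}^2\right]\\&\qquad\le C\left\{h^{2r}(1+\lambda)|f_0|_{W^{r+1,p}}^2+\lambda\|g_0\|_{L^2}^2\right\}.\end{aligned}\tag{4.4}$$

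*The constant $C$ is independent of $h$, $n$, $\lambda$, the observation points, $f_0$, and $g_0$.*

*Proof.* Since $\Omega$ is bounded, we may assume that $p<\infty$. Put $\eta=f_0-\Pi_hf_0$ and $w_h=f_{0h}-\Pi_hf_0\in V_{h,0}$. Then $f_0-f_{0h}=\eta-w_h$, and $a(w_h,v_h)=a(\eta,v_h)$ for all $v_h\in V_{h,0}$. Coercivity and (2.3) give

$$\|f_0-f_{0h}\|_{H^1}\le C\|\eta\|_{H^1}\le Ch^r|f_0|_{H^{r+1}}.\tag{4.5}$$

Lemma 2, the embedding $W^{1,p}\subset L^\infty$, and (2.3) give

$$\|f_0-f_{0h}\|_{L^\infty}\le C\|\eta\|_{W^{1,p}}\le Ch^r|f_0|_{W^{r+1,p}}.\tag{4.6}$$

Insert these bounds in (4.1), using $\|\cdot\|_n\le\|\cdot\|_{L^\infty}$ and $|f_0|_{H^{r+1}}\le C|f_0|_{W^{r+1,p}}$. ∎

*Remark 1.* Theorem 1 contains [2, Theorem 3]. That theorem has the same left-hand side and the additional term $Ch^{2r}|g_0|_{H^r}^2$ on the right. It also requires $W^{2,p}$-regularity of the PDE, $h\le h_0$, $g_0\in H^r$, and $g_0|_{\Gamma_D}=0$. In particular, the boundary error anticipated in [2, Remark 4] when $g_0|_{\Gamma_D}\ne0$ is already covered by the term $\lambda\|g_0\|_{L^2}^2$. This agrees with the simulations in [2, section 8.1, case B2].

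*Remark 2.* The pointwise bound (4.6) is necessary as well as sufficient. Take $n=1$, $\lambda=1$, and $u=Lf_0$, so that $g_0=0$. Then (4.4) bounds both $|(f_0-f_h^*)(\mathbf p_1)|$ and $\|g_h^*\|_{L^2}$ by $Ch^r|f_0|_{W^{r+1,p}}$. By (4.2) we have $e_h=B_hg_h^*$, so Lemma 1 gives the same bound for $\|e_h\|_{L^\infty}$. As $\mathbf p_1$ is arbitrary, we recover the estimate for $\|f_0-f_{0h}\|_{L^\infty}$ in (4.6).

## 5. Finite element estimator for areal data

Suppose now that we observe $\bar z_i=|D_i|^{-1}\int_{D_i}f_0+\epsilon_i$ on subdomains $D_1,\dots,D_N\subset\Omega$, with $\mathbb E[\epsilon_i]=0$. The estimator of [2, section 7] solves Problem 1 with

$$l(f,\psi)=\frac1N\sum_{i=1}^N\frac1{|D_i|}\int_{D_i}f\int_{D_i}\psi$$

and with $\frac1N\sum_i\bar z_i\int_{D_i}\psi_h$ on the right of the first equation. We write $\|f\|_N^2=l(f,f)$.

**Theorem 2.** *Under Assumption 1, on the meshes of section 2, the areal estimator exists and is unique. If $f_0\in H^{r+1}(\Omega)$ and $g_0\in L^2(\Omega)$, it satisfies (4.4) with $\|\cdot\|_N$ in place of $\|\cdot\|_n$ and $|f_0|_{H^{r+1}}$ in place of $|f_0|_{W^{r+1,p}}$.*

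*Proof.* Unique solvability and Lemma 3 use only two properties of the data terms: $l$ is symmetric and positive semidefinite, and the right-hand side of the first equation has mean $l(f_0,\psi_h)$. Both hold here. The Cauchy–Schwarz inequality gives $\|\cdot\|_N\le\|\cdot\|_{L^2}$, so (4.1) and (4.5) prove the claim. ∎

This is [2, Theorem 6], without its restrictions on $h$ and $g_0$.

## 6. Conclusion and future work

For coercive, $H^2$-regular problems on quasi-uniform meshes, the bias bound for SR-PDE follows from the identity (4.3) and one weighted energy estimate.

We have not reproved the refinement for $f_0\in W^{r+1,\infty}$ in [2, Theorem 4], which relies on a sharper maximum norm estimate for the Ritz projection. Any such estimate can be inserted directly in (4.3). Like [2], we have not studied the variance.

Quasi-uniformity enters in an essential way only through the global inverse inequality in Lemma 1. It would be interesting to remove it and thereby cover meshes adapted to the observations.
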